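# A Sharp Polylogarithmic Bound on the Number of Transmissions in Decentralized Event-Triggered Control of Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts the transmissions of $n$ distributed sensors, each of which transmits when its own relative error is large and a dwell time $T$ has elapsed. The dwell time alone limits the count to order $1/T$ per unit time. We consider real analytic closed loops operating in the region for which the triggers were designed. Under an observability condition on each sensed coordinate, the count is only $O(\log^{n-1}(1/T))$. Without that condition, only $O(\log^{n-1}(1/\varepsilon))$ transmissions per unit time change a held value by $\varepsilon|x|$ or more, whatever the dwell times. For every $n$, a rational system attains both bounds on a unit time interval. Linear systems attain the first bound for $n=2$ and $n=3$. The second bound fails for $C^\infty$ systems.

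## I. Introduction

Event-triggering is meant to save communication, but its usual guarantee is a minimum time between transmissions. This says little about the total traffic when the sensors are decentralized. A sensor that compares its error with its own reading fires ever faster as the reading approaches zero [1, Remark 1], [2], [3]. Tallapragada and Chopra [1] prevent this with a dwell time $T$, and show that stability is preserved when $T$ is small enough. The resulting guarantee, about $1/T$ transmissions per sensor and unit time, is that of periodic sampling.

This paper asks how much of that allowance the sensors can actually use. A transversal zero crossing costs about $\log(1/T)$ transmissions. However, each of these transmissions changes the input and may drive another coordinate to zero, which starts a new cascade. It is not evident that this process must stop short of a power of $1/T$.

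The main contribution is to show that, for analytic closed loops in the design region of [1], cascades nest to depth at most $n-1$. Under an observability condition, every unit time interval contains $O(\log^{n-1}(1/T))$ transmissions. Without it, the same bound holds for the transmissions of size at least $T|x|$. The exponent is the best possible for every $n$. The argument uses only that a sensor stays silent while its relative error is below a threshold. It therefore also improves the usual $O(1/\delta)$ bound to $O(\log^{n-1}(1/\delta))$ for bounded trajectories under the mixed triggers of [2], with scalar sensors and absolute threshold $\delta$.

Earlier analyses of decentralized triggers, such as [1]–[4], bound the minimum inter-transmission time. Finer descriptions of the traffic concern centralized triggers. Postoyan, Sanfelice and Heemels [5] treat planar linear systems with small thresholds, and Rajan and Tallapragada [6] treat planar scale-invariant rules. Gleizer and Mazo [7] compute average inter-sample times of a given linear loop with a fixed checking period. To our knowledge, no polylogarithmic bound was known for decentralized triggers.

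Our proof borrows a classical device from the study of switchings and zeros along analytic flows, namely that the ideals generated by successive Lie derivatives stabilize [8], [9]. That device does not suffice here, because the vector field jumps at every transmission. We combine it with a comparison of Taylor terms in the manner of the Newton polygon. Nested accumulation of events has an analogue in the iterated Fuller times of Boarotto and Sigalotti [10], who bound the depth of nesting for generic time-optimal trajectories.

Section II sets up the problem, and Section III proves the upper bounds. Section IV treats Linear Time Invariant (LTI) systems. Section V gives examples that attain the bounds, and Section VI concludes.

## II. Problem Setup

Consider a plant $\dot x=f(x,u)$, $x\in\mathbb R^n$, with feedback $u=\varphi(s)$, where $s_i$ is the last value of $x_i$ sent by sensor $i$. We write the closed loop as
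$$\dot x=F(x,s),\qquad e=s-x. \tag{1}$$

An *execution* is a solution of (1) with locally finitely many transmissions. The signal $s_i$ is right-continuous, is constant between transmissions of sensor $i$, and is set to $x_i(t)$ at a transmission time $t$. The *size* of that transmission is $|s_i(t^-)-x_i(t)|$. An execution is *$w$-admissible* if each transmission has size at least $w|x_i(t)|$.

The triggers of [1] are
$$t^i_{j+1}=\min\{t\ge t^i_j+T_i:\ |x_i(t^i_j)-x_i(t)|\ge w_i|x_i(t)|\}. \tag{2}$$
Their executions are $w$-admissible with $w=\min_iw_i$. We use the following assumptions, of which the first is taken from [1].

**(A1)** There are a smooth function $V$ and class $\mathcal K_\infty$ functions $\alpha_1,\alpha_2,\alpha_3,\gamma_i$, with the $\gamma_i$ Lipschitz on compact sets, such that $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$ and
$$\nabla V(x)\cdot F(x,s)\le-\alpha_3(|x|)\quad\text{whenever }\gamma_i(|e_i|)\le|x|\text{ for all }i.$$

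**(A2)** $F$ is real analytic and $F(0,0)=0$.

Given $c>0$ and the thresholds $w_i$, define the compact *design region*
$$\Omega=\{(x,s):V(x)\le c,\ \ |e_i|\le w_i|x|\text{ for all }i\}.$$
The design in [1, Lemma 2 and Theorem 2] provides constants $M_i(c)>0$ and, for $0<w_i\le M_i(c)$, constants $T_i^*>0$ with the following property. If $T_i\le T_i^*$, $V(x(0))\le c$ and all sensors transmit at $t=0$, then the execution stays in $\Omega$ and converges to the origin. One may take $M_i=1$ if $\gamma_i(r)=r$. The result is stated there for $T_i=T_i^*$, but its proof uses only that $|e_i|/|x|$ cannot grow from $0$ to $w_i$ in less than $T_i$.

Our problem is to bound the number of transmissions of executions in $\Omega$. Some restriction is needed, since a sensor with $x_i\equiv0$ fires every $T_i$. We either disregard very small transmissions or assume observability.

Let $\mathcal Lg=\partial_xg\cdot F$ be the Lie derivative of $g(x,s)$ with $s$ frozen. The following condition refers to a given set of pairs $(x,s)$.

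**(A3)** There are $N_0$ and $c_0>0$ such that, on this set,
$$\max_{0\le k<N_0}|\mathcal L^kx_i(x,s)|\ge c_0|x|\quad\text{for every }i.$$

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the maximum norm. The letter $C$ denotes positive constants that may change from line to line.

## III. The Number of Transmissions

### A. Rounds of Transmissions

Assume (A2) and fix $b,w>0$ and $\kappa\ge1$. Consider a $w$-admissible execution with $\|x\|,\|s\|\le b$ on a window that starts at $t=0$ and has length at most $\ell\le1$. We treat two cases together.

- **Case (a).** A number $\delta>0$ is given, $X=\|x(0)\|+\delta$, and $\|s(0)\|\le\kappa X$. A transmission is *counted* if its size is at least $\delta$.
- **Case (b).** A number $T\in(0,1/2]$ is given, $X=\|x(0)\|>0$, $\|s(0)\|\le\kappa X$, and (A3) holds along the execution. A transmission is *counted* unless the same sensor transmitted in the window less than $T$ earlier.

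The constants $C$ depend only on $F,b,w,\kappa$ and, in case (b), on $N_0,c_0$. In particular they do not depend on $\ell$, which will be reduced finitely many times in terms of these data.

Choose $L\ge1$ with $\|F(x,s)\|\le L\max\{\|x\|,\|s\|\}$ on $[-b,b]^{2n}$. Each $s_i(t)$ is either $s_i(0)$ or a past value of $x_i$. Hence, if $L\ell\le1/2$,
$$\|x\|,\|s\|\le2\kappa X,\qquad\|\dot x\|\le v:=2L\kappa X. \tag{3}$$
We take $\ell$ so small that $v\ell<\min\{1,w\}X/4$.

In case (a), put $T=\delta/v\le1/2$. In both cases, a counted transmission then comes at least $T$ after any earlier transmission of the same sensor in the window. Put $\Lambda=1+\log(1/T)$.

**Lemma 1.** *For every sufficiently large $N$ there is a constant $C$ such that, on $[-b,b]^{2n}$ and for all $i$,*
$$|\mathcal L^Nx_i|\le C\max_{k<N}|\mathcal L^kx_i|.$$

*Proof.* The ring of germs of real analytic functions at a point is Noetherian. So each point has a neighborhood on which, for some $m$, we have $\mathcal L^mx_i=\sum_{k<m}a_k\mathcal L^kx_i$ with analytic $a_k$. Applying $\mathcal L$ repeatedly expresses every $\mathcal L^Nx_i$, $N\ge m$, in the same form on the same neighborhood. Compactness completes the proof. ∎

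Fix such an $N\ge2$, with $N\ge N_0$ in case (b).

Let $I$ be a nonempty set of sensors. Let $J=(a,a')$ be a subinterval of the window in which no sensor outside $I$ transmits. Write $y=(x_i)_{i\in I}$ and $z=(s_i)_{i\in I}$.

Set $\tau_0=a$. As long as such a time exists in $J$, let $\tau_j$ be the first time by which every sensor in $I$ has transmitted in $(\tau_{j-1},\tau_j]$. We call this interval the $j$-th *round*. For $t\le t'$ in $[a,a')$,
$$\|z(t')\|\le\max\Big\{\|z(t)\|,\ \sup_{[t,t']}\|y\|\Big\}, \tag{4}$$
and the term $\|z(t)\|$ may be omitted if $(t,t']$ contains a round.

Let $s^0$ be $s$ with its components in $I$ replaced by zero. It is constant on $[a,a')$. Define
$$Y_k(t)=\big(\mathcal L^kx_i(x(t),s^0)\big)_{i\in I},\qquad W(t)=\max_{k<N}\|Y_k(t)\|.$$
These functions are continuous, and $Y_0=y$. Since $\|s-s^0\|=\|z\|$, Lipschitz continuity and Lemma 1 give
$$\|\dot Y_k-Y_{k+1}\|\le C\|z\|\quad(k<N),\qquad\|Y_N\|\le CW. \tag{5}$$

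Our aim is to show that only $C\Lambda$ rounds contain counted transmissions. We first dispose of an initial phase in which the held values dominate $W$. Let $j_0$ be the index of the first round containing a time $t_*$ with $\|z(t_*)\|\le2W(t_*)$, and let $j_0=\infty$ if there is none.

**Lemma 2.** *At most $C\Lambda$ rounds of index $j\le j_0$ contain counted transmissions. If a later round contains one, then $W_*:=W(t_*)>0$ and*
$$W_*/2\le W\le2W_*,\qquad\|z\|\le4W_*\qquad\text{on }[t_*,a'). \tag{6}$$

*Proof.* In a round of index $j<j_0$ we have $\|y\|\le W<\|z\|/2$. A newly sent value therefore cannot attain the maximum in $\|z\|$, so $\|z\|$ does not increase during the round. Every component is renewed in the round, and hence $\|z(\tau_j)\|\le\|z(\tau_{j-1})\|/2$. By (3),
$$\|z(\tau_j)\|\le2\kappa X2^{-j}\qquad(j<j_0).$$

In case (a), the transmissions in such a round have size at most $8\kappa X2^{-j}$. They can be counted only if $j\le C\Lambda$.

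In case (b), assumption (A3) and Lipschitz continuity give
$$c_0X/2\le c_0|x|\le W+C\|z\|. \tag{7}$$
Thus $\|z(\tau_j)\|\ge X/C$ for $1\le j<j_0$, and there are at most $C$ such rounds.

Now let $G=\sup_{[t_*,a')}W$. By (4), $\|z\|\le2G$ on this interval. By (5), $|W-W_*|\le C\ell G$ there. For small $\ell$ this gives (6).

If $W_*=0$, then $y=z=0$ after $t_*$. In case (a), no later transmission in $J$ is counted. In case (b), this contradicts (7). ∎

From now on assume (6) with $W_*>0$. Let $t,t'\in[t_*,a')$, let $Q$ be the closed interval between them, and let $d=|t'-t|$. Integrating (5), by downward induction on $k<N$, gives
$$\Big\|Y_k(t')-\sum_{m=k}^{N-1}Y_m(t)\frac{(t'-t)^{m-k}}{(m-k)!}\Big\|\le C\Big(d\sup_Q\|z\|+d^{N-k}W_*\Big). \tag{8}$$

Group the rounds after the $j_0$-th into consecutive *blocks* of $N+1$ rounds, leaving at most $N$ rounds over. The next lemma says that all the coordinates in $I$ nearly vanish at the end of a block.

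**Lemma 3.** *If a block has length at most $r\le\ell$ and ends at $t$, then*
$$\|y(t)\|+\|z(t)\|\le CE,\qquad E:=\max_{1\le k<N}r^k\|Y_k(t)\|+r^NW_*.$$

*Proof.* Let $\theta_0<\dots<\theta_{N+1}=t$ be the endpoints of the rounds in the block, and let $Z_m=\sup_{[\theta_m,t]}\|z\|$. By (8) with $k=0$, the oscillation of $y$ on $[\theta_m,t]$ is at most $C(rZ_m+E)$.

For $m\le N-1$, each sensor $i\in I$ has two consecutive transmissions $t_1<t_2$ in $(\theta_m,t]$. Admissibility gives $w|x_i(t_2)|\le|x_i(t_2)-x_i(t_1)|$. So the supremum of $|x_i|$ on $[\theta_m,t]$ is at most $1+1/w$ times its oscillation. Together with (4), this gives
$$Z_{m+1}\le\sup_{[\theta_m,t]}\|y\|\le C(rZ_m+E).$$
Starting from $Z_0\le4W_*$, we obtain $Z_m\le C(r^mW_*+E)$. The displayed inequality with $m=N-1$ now bounds both $\|y(t)\|$ and $\|z(t)\|$ by $CE$. ∎

The following lemma is the central step.

**Lemma 4.** *If $\ell$ is small enough, then for every $r\in(0,\ell]$ at most $C$ blocks have length in $(r/2,r]$.*

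*Proof.* Let $H\ge1$ be an integer, to be chosen. The right endpoints of these blocks are more than $r/2$ apart. Keeping every $2H$-th one gives a set $S$ whose points are at least $Hr$ apart. It suffices to bound the number of points in $S$.

*Step 1: the Taylor polynomial at one point of $S$ nearly vanishes at the others.* Take distinct $t,t'\in S$, with $Q$ and $d$ as in (8). Put
$$G=\max_{k<N}d^k\sup_Q\|Y_k\|,\qquad p_k=\frac{d^k\|Y_k(t)\|}{k!},\qquad p=\max_{k<N}p_k>0.$$
By (6), $d^NW_*\le2dG$. Since $r\le d/H$, Lemma 3 gives $\|y\|+\|z\|\le CG/H$ at both ends of $Q$. Then (4) gives $\sup_Q\|z\|\le CG$.

Apply (8) between $t$ and an arbitrary point of $Q$, and multiply by $d^k$. This yields $G\le Cp+CdG$, so $G\le Cp$ for small $\ell$. Using (8) once more, with $k=0$,
$$\Big\|\sum_{k<N}Y_k(t)\frac{(t'-t)^k}{k!}\Big\|\le\|y(t')\|+CdG\le C\Big(\frac1H+\ell\Big)p.$$
These constants do not depend on $H$ or $\ell$. Fix $H$ large and $\ell$ small, so that the right side is at most $p/2$.

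*Step 2: each point of $S$ sees the others at boundedly many scales.* The terms of the last sum have norms $p_k$. If $p_k=p$, the triangle inequality gives an index $k'\ne k$ with $p_{k'}\ge p/(2N)$.

The ratio $p_k/p_{k'}$ thus lies in $[1,2N]$. It equals $d^{k-k'}$ times a positive number that depends only on $t,k,k'$. So $\log_2d$ lies in one of at most $N^2$ intervals of length $\log_2(2N)$, and these intervals depend only on $t$.

Consequently, for each $t\in S$, the integer $\lfloor\log_2|t'-t|\rfloor$ takes at most $\nu$ values as $t'$ ranges over $S\setminus\{t\}$. Here $\nu$ depends only on $N$.

*Step 3: a finite set with this property has at most $4^\nu$ points.* We use induction on $\nu$, the case $\nu=0$ being clear. Let $D>0$ be the diameter of $S$. Some interval of length $D/4$ contains a subset $S'$ with at least a quarter of the points of $S$.

Each point of $S'$ is at distance at least $D/2$ from some point of $S$, while distances within $S'$ are at most $D/4$. Hence $S'$ has the property with $\nu-1$, and the claim follows. ∎

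### B. Arbitrary Admissible Executions

Combining the lemmas gives a result that requires neither stability nor a particular triggering rule.

**Theorem 1.** *Assume (A2), and let $b,w>0$ and $\kappa\ge1$. There are $\ell,C>0$ such that the following holds for every $w$-admissible execution with $\|x\|,\|s\|\le b$ on $[0,\ell']$, where $\ell'\le\ell$.*

*(a) If $\delta>0$ and $\|s(0)\|\le\kappa(\|x(0)\|+\delta)$, then at most $C\log^{n-1}(2+\|x(0)\|/\delta)$ transmissions in $(0,\ell']$ have size at least $\delta$.*

*(b) Suppose that $x(0)\ne0$, $\|s(0)\|\le\kappa\|x(0)\|$, and (A3) holds along the execution. For every $T\in(0,1/2]$, at most $C\log^{n-1}(1/T)$ transmissions in $(0,\ell']$ come at least $T$ after the previous transmission of the same sensor. Here $\ell$ and $C$ depend also on $N_0,c_0$.*

*Proof.* Consider $I$ and $J$ as above. Summing Lemma 4 over dyadic values of $r$ shows that at most $C\Lambda$ blocks have length at least $T/2$.

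A counted transmission in any block but the first has its predecessor in the same block or in the previous one. One of these two blocks must have length at least $T/2$. Together with Lemma 2, this shows that at most $C\Lambda$ rounds contain counted transmissions.

We claim that $J$ contains at most $C\Lambda^{\#I}$ counted transmissions. This is trivial for $I=\emptyset$. In general, some sensor of $I$ is silent in the interior of each round, and some sensor of $I$ is silent in the part of $J$ after the last round. By induction, each of these open intervals contains at most $C\Lambda^{\#I-1}$ counted transmissions. At most $n$ transmissions occur at each $\tau_j$. The claim follows.

It remains to remove one sensor. In case (a) with $\|x(0)\|\le\delta$, we have $T\ge1/(4L\kappa)$, and the count is bounded by a constant.

Otherwise some coordinate satisfies $|x_i(0)|\ge X/2$. Throughout the window $|x_i|\ge X/4$, and its oscillation is less than $wX/4$. By admissibility, sensor $i$ transmits at most once. Applying the claim to the other $n-1$ sensors, before and after that transmission, bounds the count by $C\Lambda^{n-1}$. ∎

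**Corollary 1.** *Assume (A2), and let $0<w_i<1$ and $0<\delta\le1/2$. Suppose that $s(0)=x(0)$ and that sensor $i$ transmits when $e_i^2=w_i^2x_i^2+\delta^2$, as in [2]. Along any trajectory with $\|x\|\le b$, every unit time interval contains at most $C\log^{n-1}(1/\delta)$ transmissions. The constant depends only on $F$, $b$ and the $w_i$.*

*Proof.* The execution is admissible, every transmission has size at least $\delta$, and $\|s\|\le2\|x\|+\delta$ at all times. Apply Theorem 1(a) on $\lceil1/\ell\rceil$ consecutive windows. ∎

### C. Event-Triggers with a Dwell Time

We now return to the triggers (2).

**Theorem 2.** *Assume (A1) and (A2), and fix $c$ and the $w_i$. Consider any execution of (1)–(2) in $\Omega$ with $x(0)\ne0$, and any interval $(t,t+1]$.*

*(a) For every $\varepsilon\in(0,1/2]$, at most $C\log^{n-1}(1/\varepsilon)$ transmissions in the interval have size at least $\varepsilon|x|$, where $x$ is the state at the time of transmission.*

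*(b) Suppose that (A3) holds along the execution on $[t,t+1]$, and that $T=\min_iT_i\le1/2$. Then the interval contains at most $C\log^{n-1}(1/T)$ transmissions in all.*

*The constant depends only on $F$, $\Omega$, the $w_i$ and, in (b), on $N_0,c_0$. It does not depend on the dwell times.*

*Proof.* The set $\Omega$ is compact, and on it $\|s\|\le\kappa\|x\|$ with $\kappa=1+\sqrt n\max_iw_i$. Hence $|\dot x|\le C|x|$. So $x$ never vanishes, and $|x|$ changes by a bounded factor in unit time.

Divide the interval into $\lceil1/\ell\rceil$ equal windows. For (a), apply Theorem 1(a) with $\delta=\varepsilon\min_{[t,t+1]}|x|$. For (b), apply Theorem 1(b). ∎

**Remark 1.** Assumption (A3) cannot be dropped from (b), even if transmissions of size zero are ignored. For small $\eta>0$ and $w_i=1/2$, consider
$$\dot x_1=-x_1+\eta s_2,\qquad\dot x_2=-x_2+\eta s_1,\qquad\dot x_3=-x_3.$$
Let sensors 1 and 2 transmit alternately, $T/2$ apart. Let $p$ be the value just sent, $q$ the other of the two coordinates, and $r$ its held value. One step maps $(p,q,r)$ to $(\beta p+\alpha q,\ \alpha p+\beta r,\ p)$, where $\alpha=\exp(-T/2)$ and $\beta=\eta(1-\alpha)$.

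The characteristic polynomial is $\lambda^3-\beta\lambda^2-\alpha^2\lambda-\alpha\beta$. For small $T$ it has a root $\lambda\in(-2\beta,0)$. Along the corresponding eigenvector, successive values sent by a sensor have ratio $\lambda^2$. The threshold is thus exceeded whenever a timer expires, so this schedule obeys (2) with $T_i=T$.

If $x_3(0)$ is large relative to the other initial data, the execution stays in the design region. It makes at least order $1/T$ nonzero transmissions per unit time.

For lower bounds we use the following observation.

**Lemma 5.** *Suppose that sensor $i$ transmits at $t=0$ and follows (2) with $w_i<1$. Let $|\dot x_i|\le v$ on a time interval $Q$ and during the preceding $T_i$ units of the execution. If $|x_i|$ takes on $Q$ two values $\alpha<\beta$ with $\alpha\ge vT_i/w_i$, then $Q$ contains at least*
$$\frac{\log(\beta/\alpha)}{\log\frac{1+w_i}{1-w_i}}-2$$
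*complete inter-transmission intervals on which $\alpha\le|x_i|\le\beta$.*

*Proof.* Pass to a subinterval on which $|x_i|$ moves from one value to the other within $[\alpha,\beta]$. While the timer runs, $|e_i|\le vT_i\le w_i|x_i|$. After it expires, $|e_i|\le w_i|x_i|$ by (2).

Between transmissions, $|x_i|$ therefore changes by a factor of at most $(1+w_i)/(1-w_i)$. The transmissions cut the subinterval into pieces, and all but the first and last are complete. ∎

## IV. Linear Time Invariant Systems

Let $F(x,s)=Ax+BKs$, with $A+BK$ Hurwitz. The thresholds in [1, Theorem 4] ensure that, for some $P\succ0$ and $q>0$,
$$x^TPF(x,s)\le-q|x|^2\quad\text{whenever }|e_i|\le w_i|x|\text{ for all }i. \tag{9}$$
In this setting the constants are global, and (A3) follows from a generic condition on $A$.

**Theorem 3.** *Assume (9). Consider executions of (2) with $T_i=T\le1/2$ and $x(0)\ne0$ that satisfy $|e_i|\le w_i|x|$ for all $i$ and all times.*

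*(a) If $\dot x=Ax$ is observable from each single coordinate, then every unit time interval contains at most $C\log^{n-1}(1/T)$ transmissions.*

*(b) Suppose instead that $n=2$, that $A+BK$ has non-real eigenvalues, that the $w_i$ are small enough, and that both sensors transmit at $t=0$. There is $\tau>0$ such that, for all small $T$, every interval of length $\tau$ contains between $C^{-1}\log(1/T)$ and $C\log(1/T)$ transmissions.*

*The constants do not depend on $T$ or on the execution.*

*Proof.* Multiplying an execution by a positive number preserves its transmission times. We may therefore normalize $|x|=1$ at the start of the interval and use Theorem 2 with $V=x^TPx$ and a fixed $c$.

(a) For $k\ge1$, the function $\mathcal L^kx_i$ is the $i$-th component of $A^{k-1}F$. Observability gives $\max_{1\le k\le n}|\mathcal L^kx_i|\ge|F|/C$, and (9) gives $|F|\ge|x|/C$. Thus (A3) holds.

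(b) The quadratic form $\det[x,(A+BK)x]$ is definite. For small $w_i$, the quantity $x_1F_2-x_2F_1$ therefore has a fixed sign and modulus at least $|x|^2/C$. Since $|F|\le C|x|$, it follows that $|x_i|+|F_i|\ge|x|/C$ for $i=1,2$. This is (A3), which gives the upper bound.

The angular speed of $x$ is also bounded below. So $x$ visits both axes in every interval of some fixed length $\tau$, while $|x|$ changes by a bounded factor. Lemma 5 applies with $\alpha=CT$ and $\beta=1/C$, which gives the lower bound. ∎

## V. Examples Attaining the Bounds

In this section $w_i=1/2$, $T_i=T$, and all sensors transmit at $t=0$. Each system satisfies (A1) with $V=|x|^2$ and $\gamma_i(r)=r$. For small $T$ these parameters are therefore allowed by the design in Section II, and the executions stay in $\Omega$.

### A. Linear System Example

Nested cascades already occur in linear systems. With $\eta=1/10$, consider
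$$\dot x_1=-x_1+\eta x_3,\qquad\dot x_2=-x_2+\eta x_1,\qquad\dot x_3=-x_3+\eta\big(s_2-\tfrac23x_2\big). \tag{10}$$
If $|e_2|\le|x|$, then $|F+x|\le2\eta|x|$, which gives (A1) and (9). The matrix $A+I$ is a weighted cyclic permutation, so Theorem 3(a) applies.

**Theorem 4.** *For small $T$, the execution of (10) from $x(0)=(1,T^{1/4},0)$ makes at least $C^{-1}\log^2(1/T)$ transmissions in $(0,1]$.*

*Proof.* Put $\theta_j=2^jT^{1/4}$. The speed is bounded by a constant $v$, so $\dot x_2=\eta+O(t+\theta_0)$. On a fixed short interval $[0,t_0]$, the coordinate $x_2$ therefore increases and is comparable to $t+\theta_0$. It follows that $\dot x_2=\eta+O(x_2)$ and $x_3=O(x_2^2)$ there.

Doubling $x_2$ takes longer than $T$, so sensor 2 transmits exactly when $x_2=\theta_j$. For $\theta_j\le x_2<2\theta_j$,
$$\frac{dx_3}{dx_2}=\theta_j-\tfrac23x_2+O(x_2^2).$$
The leading term integrates to zero over each of these ranges. Hence
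$$x_3=\tfrac13(x_2-\theta_j)(2\theta_j-x_2)+O(\theta_j^3).$$

Consider the indices with $\theta_j\le T^{1/8}$, of which there are at least $\frac18\log_2(1/T)$. As $x_2$ goes from $\theta_j$ to $3\theta_j/2$, the value $|x_3|$ crosses the range $[C\theta_j^3,\theta_j^2/20]$. The lower end exceeds $2vT$.

By Lemma 5, sensor 3 transmits at least $\frac18\log_3(1/T)-C$ times during each crossing. Summing over $j$ proves the theorem. ∎

### B. Nonlinear System Example

To reach depth $n-1$, we make $x_{i+1}$ nearly vanish at every transmission of sensor $i$. For small $\eta>0$, let
$$h(\xi,\sigma)=\eta\,\frac{(\sigma-\xi)^2\big(\xi^2/4-(\sigma-\xi)^2\big)}{(1+\xi^2+\sigma^2)^2}.$$
This function is nonnegative for $|\sigma-\xi|\le|\xi|/2$. It vanishes when the error $\sigma-\xi$ is zero and when the error is at the threshold. Define
$$F_1=-x_1,\qquad F_{i+1}=-x_{i+1}+h(x_i,s_i)+\partial_\xi h(x_i,s_i)\,F_i\quad(i<n). \tag{11}$$

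The field $F$ is rational without real poles, and (A2) holds. We have $|\nabla h|\le C\eta$ and $|h|\le C\eta|\sigma-\xi|$ everywhere. Hence $|F+x|\le C\eta(|x|+|e|)$, and (A1) holds for small $\eta$. We take $c=n$.

**Theorem 5.** *Let $n\ge2$, and fix $\eta$ small enough. For small $T$, the execution of (11) from $x(0)=(1,6T,\dots,6T)$ makes at least $C^{-1}\log^{n-1}(1/T)$ transmissions of size at least $T|x|$ in $(0,1]$. Moreover, (A3) holds along it on $[0,1]$ with constants independent of $T$. Thus neither exponent in Theorem 2 can be lowered.*

*Proof.* We first construct the execution on $[0,1]$, one coordinate at a time. Let $x_1(t)=\exp(-t)$. Suppose that $x_i$ has been defined and satisfies
$$2T<x_i\le1,\qquad|\dot x_i|\le1. \tag{12}$$
Let sensor $i$ transmit exactly when $|e_i|=x_i/2$. By (12), these transmissions are more than $T$ apart, so they obey (2). For $i<n$, put
$$x_{i+1}(t)=h(x_i(t),s_i(t))+6T\exp(-t). \tag{13}$$

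The first term is nonnegative and vanishes just before and just after each transmission of sensor $i$. So $x_{i+1}$ is continuous, and differentiation shows that it solves (11). For small $\eta$ and $T$, it also satisfies (12). This completes the construction.

Next put $\beta_i=5^{\,i-n-1}$. Call a complete inter-transmission interval of sensor $i$ in $[0,1]$ *high* if $x_i\ge T^{\beta_i}$ on it. For small $T$, the interval $[0,\log(3/2)]$ is high for sensor 1.

Consider a high interval of a sensor $i<n$. At its start, $x_{i+1}\le6T$. At some later time in it, $|e_i|=x_i/4$, and then
$$x_{i+1}\ge h(x_i,s_i)\ge x_i^4/C\ge T^{4\beta_i}/C.$$
Thus $x_{i+1}$ crosses the range $[T^{5\beta_i},T^{4\beta_i}/C]$. Since $5\beta_i=\beta_{i+1}$, Lemma 5 shows that the interval contains at least $\beta_i\log_3(1/T)-C$ high intervals of sensor $i+1$.

By induction, sensor $n$ has at least $C^{-1}\log^{n-1}(1/T)$ high intervals. Each ends with a transmission of size at least $T^{1/5}/2\ge T|x|$.

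Finally, by (13), the execution stays within $O(T)$ of the compact set
$$\Omega_0=\{(x,s):\exp(-1)\le x_1\le1,\ s\in[0,1]^n,\ x_{i+1}=h(x_i,s_i)\text{ for }i<n\}.$$
A solution that starts in $\Omega_0$ with $s$ frozen satisfies $x_{i+1}(t)=h(x_i(t),s_i)$ for all $t$. The function $x_1(t)$ and every function $h(\cdot,\sigma)$ are analytic and nonconstant. Hence so is every $x_i(t)$.

At each point of $\Omega_0$, and for each $i$, some $\mathcal L^kx_i$ is therefore nonzero. By compactness, (A3) holds on a fixed bounded neighborhood of $\Omega_0$. ∎

**Remark 2.** Analyticity cannot be replaced by smoothness in Theorem 2(a). Put $r=\xi-1/2$ and define
$$g(\xi)=\eta\exp(-\log^2r)\,\big(3+2\sin(1/r)\big)\quad(r>0),\qquad g(\xi)=0\quad(r\le0).$$
The system $\dot x_1=-x_1$, $\dot x_2=-x_2+g(x_1)-g'(x_1)x_1$ is $C^\infty$ and satisfies (A1) for small $\eta$. It has the solution $x_1=\exp(-t)$, $x_2=g(x_1)$.

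In $[0,1]$, the coordinate $x_2$ makes at least $C^{-1}\exp\sqrt{\tfrac12\log(1/T)}$ oscillations that stay above $\sqrt T$ and change it by a factor greater than $3$. As in Lemma 5, each forces a transmission, of size at least $\sqrt T/2$. Their number exceeds every power of $\log(1/T)$ as $T\to0$.

## VI. Conclusions

We have determined the worst-case order of the number of transmissions per unit time under decentralized relative triggers with a dwell time. For analytic closed loops in the design region, it is $\log^{n-1}(1/T)$, provided that each coordinate satisfies the observability condition or that transmissions smaller than $T|x|$ are disregarded. In this sense, shortening the dwell time has only a polylogarithmic cost in communication.

Three questions remain open. Our constants come from compactness and are not explicit, so the results give growth rates rather than numerical bandwidth estimates. For LTI systems we have shown that the exponent $n-1$ is attained only when $n\le3$. Finally, the upper bounds apply to long-run averages, but for $n\ge3$ our lower bounds concern a single time interval, and the worst long-run rate may be smaller.
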